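# Remotest projections onto three subspaces can be slower than cyclic projections, with applications to the relaxed CQ algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

When finitely many constraints are merged into their maximum, the relaxed CQ algorithm works on the most violated one. For $K$ closed subspaces $L_1,\dots,L_K$ of a real Hilbert space, this is the method of remotest projections. We study its rate of norm convergence from starting points in $L_1^\perp+\dots+L_K^\perp$, for which cyclic projections are known to have error $O(n^{-1/2})$. Let $\alpha(K)$ be the worst-case exponent of remotest projections on this class. We prove that $\alpha_*<\alpha(K)<1/2$ for every $K\ge3$ and that $\alpha(K)\to\alpha_*$, where $\alpha_*=0.182\ldots$ is the exponent of matching pursuit with an arbitrary dictionary. There are three subspaces of $\ell^2$ and a starting point in this class from which cyclic projections converge geometrically, while remotest projections have error at least a constant times $n^{-\vartheta}$ with $\vartheta<1/2$. A similar gap separates the CQ algorithm from its halfspace relaxation on a split feasibility problem with two inequalities, for all step sizes in $(0,2]$ and with no viscosity term. The exact value of $\alpha(K)$ for a given $K\ge3$ is not determined.

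**MSC:** 47J25; 41A25; 46C05; 90C25

**Keywords:** Split feasibility problem; Relaxed CQ algorithm; Remotest projections; Greedy algorithm; Rate of convergence

## 1 Introduction

Let $H$ and $H'$ be real Hilbert spaces, let $C\subset H$ and $Q\subset H'$ be closed and convex, and let $A:H\to H'$ be bounded and linear. The *split feasibility problem* (SFP) of Censor and Elfving [2] asks for
$$x^*\in C\quad\text{with}\quad Ax^*\in Q. \tag{1.1}$$
In [3], Byrne solved it by the CQ algorithm
$$x_{n+1}=P_C\big(x_n-\lambda_nA^*(I-P_Q)Ax_n\big). \tag{1.2}$$
In [4], Yang treated level sets $C=\{c\le0\}$ and $Q=\{q\le0\}$ of convex functions. His relaxed CQ algorithm is (1.2) with $C$ and $Q$ replaced by
$$C_n=\{x:c(x_n)+\langle\xi_n,x-x_n\rangle\le0\},\qquad Q_n=\{y:q(Ax_n)+\langle\eta_n,y-Ax_n\rangle\le0\}, \tag{1.3}$$
where $\xi_n\in\partial c(x_n)$ and $\eta_n\in\partial q(Ax_n)$.

In [1], Tianchai combined (1.3) with a viscosity term and a step size $\lambda_n\in(0,1)$ that does not involve $\|A\|$. He handles a system of constraints by taking their supremum, and does so with a few constraints in [1, Examples 5.5 and 5.6]. This reformulation leaves the solution set unchanged, but it makes each halfspace come from a most violated constraint. We ask what that choice costs.

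The question already arises for closed linear subspaces $L_1,\dots,L_K$ with orthogonal projections $P_1,\dots,P_K$. Take $Q=H'$ and $c=\max_i\operatorname{dist}(\cdot,L_i)$, and let $\xi_n$ be the gradient of a largest term. The relaxed CQ algorithm becomes the classical method of *remotest projections* (see [5]):
$$x_{n+1}=P_{i(n)}x_n,\qquad \operatorname{dist}(x_n,L_{i(n)})=\max_i\operatorname{dist}(x_n,L_i). \tag{1.4}$$
It converges in norm by a theorem of Jones [6], but it can be arbitrarily slow [7]. The standard assumption for a rate is
$$x_0\in L_1^\perp+\dots+L_K^\perp. \tag{1.5}$$
This says that $0$ is the feasible point nearest to $x_0$ and that the nearest point problem has Lagrange multipliers. Let $\alpha(K)$ be the supremum of all $\alpha$ such that (1.4) and (1.5) imply $\|x_n\|=O(n^{-\alpha})$ for every $K$ closed subspaces of every real Hilbert space.

In [7], Borodin and Kopecká studied (1.4) as the pure greedy algorithm, or matching pursuit, for the dictionary of unit vectors in $\bigcup_iL_i^\perp$. For arbitrary dictionaries, DeVore and Temlyakov [8] obtained the exponent $1/6$, Konyagin and Temlyakov [9] obtained $11/62$, and Sil'nichenko [10] obtained
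$$\alpha_*=\frac{\gamma}{2\gamma+4}=0.182\ldots,\qquad\text{where}\quad(1+\gamma)^{\frac1{2+\gamma}}\Big(1+\frac1{1+\gamma}\Big)=1+\frac1\gamma,\quad\gamma=1.15\ldots. \tag{1.6}$$
In [12], Klusowski and Siegel refined a construction of Livshits [11] and showed that $\alpha_*$ is sharp. Their example uses a new hyperplane at each step, so it gives no upper bound for $\alpha(K)$.

In [13], Reich and Zalas proved that cyclic projections have error $O(n^{-1/2})$ under (1.5), for every $K$. For $K=2$ the remotest order is cyclic. Thus $\alpha(2)=1/2$, and to our knowledge the best known bounds for $K\ge3$ are $\alpha_*\le\alpha(K)\le1/2$. Since (1.4) makes the largest possible progress at each step, one might expect it to match the cyclic order.

In this paper we show that it does not. We prove
$$\alpha_*<\alpha(K)<\tfrac12\quad(K\ge3),\qquad\lim_{K\to\infty}\alpha(K)=\alpha_*.$$
The proof of the limit does not use [12], and so it also gives another proof of the sharpness of $\alpha_*$. We then apply the results to the relaxed CQ algorithm and to greedy block coordinate descent.

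Our constructions move a vector slowly by alternating between nearly parallel subspaces, and collect orthogonal pieces into finitely many subspaces. Both devices are familiar from the divergent products of projections of Paszkiewicz and of Kopecká and Müller (see [14]). There the order may be chosen freely. Here it is dictated by (1.4), and the number of steps must be controlled.

## 2 Preliminaries

We write $a\lesssim b$, or $a=O(b)$, for an estimate up to a constant factor. The standard basis of $\ell^2$ is $e_0,e_1,\dots$. For $y\in\ell^2$, the symbols $y_{<j}$, $y_{\le j}$, $y_{>j}$ denote the corresponding coordinate projections. Under (1.5), put
$$|x_0|_1=\inf\Big\{\sum_i\|v_i\|:x_0=\sum_iv_i,\ v_i\in L_i^\perp\Big\}.$$
Then $\|x_0\|\le|x_0|_1$, and $|\langle x,x_0\rangle|\le|x_0|_1\max_i\operatorname{dist}(x,L_i)$ for all $x$.

Put $u_*=(1+\gamma)^{1/(2+\gamma)}$. Equation (1.6) can be written as
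$$u_*+u_*^{-\gamma-1}=1+1/\gamma. \tag{2.1}$$
We use the bounds $1.1<\gamma<1.2$ and $1.27<u_*<1.28$ (see Section 5).

Fix a smooth function $\psi\ge0$ supported in $[-\frac12,\frac12]$ with $\|\psi\|_{L^2}=1$, and put $\Gamma(t)=\int\psi(s)\psi(s-t)\,ds$. This function is smooth, even, positive definite and supported in $[-1,1]$. It satisfies $0\le\Gamma(t)<1$ for $t\ne0$, and $1-\Gamma(t)\sim\varpi t^2$ as $t\to0$, where $\varpi=\frac12\|\psi'\|^2$.

**Lemma 2.1** ([13]) *Under (1.5), $\|(P_K\cdots P_1)^nx_0\|=O(n^{-1/2})$. If $\sum_iL_i^\perp$ is not closed, no larger exponent is valid for all such $x_0$.*

**Lemma 2.2** *Let $D$ be an injective self-adjoint trace class operator on $\ell^2$, and let $W$ be bounded with $\langle Wy,y\rangle\gtrsim\|y\|^2$. Then the vectors $g$ for which $Dg$ lies in a finite-dimensional invariant subspace of $DWD$ are dense in $\ell^2$.*

*Proof* By Lidskii's theorem [15, Chapter V, Theorem 2.3], the root vectors of a trace class operator $T$ with $\operatorname{Re}\langle Tx,x\rangle\ge0$ span a dense subspace. Apply this to the complexification of $DWD$ and take real parts. It follows that the union $\mathcal R$ of the finite-dimensional invariant subspaces of $DWD$ is dense. Since $WD$ has dense range, $WD\mathcal R$ is dense. Finally, $D(WD\mathcal R)\subset\mathcal R$. □

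Let $S$ be the backward shift on $\ell^2$, and let $E_0,E_1$ be the projections onto the even and odd coordinates. With $\kappa=0.99$, $\epsilon=1/50$ and $r=99/101$, define
$$X=\epsilon\sum_{m\ge0}r^mS^{2m+1},\qquad B_i=E_i(I-X)+\kappa E_{1-i}\quad(i=0,1),\qquad a_j=e_j-X^*e_j.$$
The coordinates of $a_j$ below $j$ vanish, and its $j$th coordinate is $1$.

**Lemma 2.3** *The following statements hold.*

(i) *There are boundedly invertible operators $G_0,G_1$ and a number $\omega\in(0,1)$ such that $G_i^*G_i=B_i^*B_i$ and $\|(G_0-G_1)y\|\le\omega\|G_iy\|$ for $i=0,1$ and all $y$.*

(ii) *Let $y\in\ell^2$ and $j\ge0$, and let $i$ maximize $\|B_iy\|$. Put $z=y-y_je_j$ and $\zeta=B_i^*B_iy-y_ja_j$. Then, with absolute constants,*
$$\|\zeta\|\lesssim\|z\|,\qquad\langle\zeta,z\rangle\gtrsim\|z\|^2.$$

*Proof* (i) The operator $X$ interchanges the two parities. Acting on the pair $(E_0y,E_1y)$, we have
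$$B_0=\begin{pmatrix}I&-X\\0&\kappa I\end{pmatrix},\quad B_1=\begin{pmatrix}\kappa I&0\\-X&I\end{pmatrix},\quad T:=B_1B_0^{-1}=\begin{pmatrix}\kappa I&X\\-X&\kappa^{-1}(I-X^2)\end{pmatrix}.$$
In particular, both $B_i$ are invertible. The operators $T^{\pm1}$ are restrictions of block Toeplitz operators on $\ell^2\oplus\ell^2$. Their symbols are obtained by replacing $X$ with
$$x(t)=\frac{\epsilon e^{\mathrm it}}{1-re^{2\mathrm it}}=\frac{1.01}{\cos t-100\,\mathrm i\sin t}.$$
Here $|x|\le1.01$ and $|\operatorname{Im}x|\le101/(2\sqrt{9999})<0.506$. The symbol of $T$ has determinant $1$, and its squared Frobenius norm is at most
$$\kappa^{-2}\big(1+2|x|^2+|1-x^2|^2\big)=\kappa^{-2}\big(2+|x|^4+4(\operatorname{Im}x)^2\big)<4.15<2^2+2^{-2}.$$
Hence $\|T^{\pm1}\|\le1+\omega$ for some $\omega\in(0,1)$. The operator $|T|=(T^*T)^{1/2}$ therefore satisfies $\|I-|T|^{\pm1}\|\le\omega$. Take $G_0=B_0$ and $G_1=|T|B_0$.

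(ii) Let $i'$ be the parity of $j$. Then $B_{i'}e_j=e_j$ and $B_{i'}^*B_{i'}e_j=a_j$, while
$$\|B_{1-i'}e_j\|^2\le\kappa^2+\frac{\epsilon^2}{1-r^2}<0.991.$$
If $i=i'$, then $\zeta=B_i^*B_iz$. If $i\ne i'$, the inequality $\|B_iy\|\ge\|B_{i'}y\|$ forces $|y_j|\lesssim\|z\|$. The first estimate follows in both cases. By convexity of $\frac12\|B_i\cdot\|^2$,
$$\langle B_i^*B_iy,z\rangle\ge\tfrac12\|B_iy\|^2-\tfrac12y_j^2\|B_ie_j\|^2\ge\tfrac12\|B_{i'}y\|^2-\tfrac12y_j^2=y_j\langle a_j,z\rangle+\tfrac12\|B_{i'}z\|^2.$$
This gives the second estimate. □

**Lemma 2.4** *Let $d=(\epsilon,0,\epsilon r,0,\epsilon r^2,\dots)$ and $\mathcal Lw=Sw+w_0d$. There are a nonempty open cone $\mathcal K\subset\ell^2\setminus\{0\}$, a bounded linear functional $f$, numbers $\mu>1$, $\delta>0$ and an integer $m_0$ such that, for all $w\in\mathcal K$:*

(i) $\|w\|\lesssim f(w)\lesssim\|w_{\le m_0}\|$;

(ii) *if $\|w'-\mathcal Lw\|\le\delta\|w\|$, then $w'\in\mathcal K$ and $f(w')\ge\mu f(w)$.*

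*Proof* The plane $Y=\operatorname{span}\{d,Sd\}$ is invariant under $S$ and $\mathcal L$, with $\mathcal Ld=\epsilon d+Sd$ and $\mathcal LSd=rd$. The eigenvalues of $\mathcal L|_Y$ are the roots of $t^2-\epsilon t-r$. Since $\epsilon+r>1$, they are some $\mu_1>1$ and $-r/\mu_1\in(-1,0)$. On $\ell^2/Y$ the operator $\mathcal L$ acts as the contraction induced by $S$. So its spectrum outside the closed unit disc consists of the algebraically simple eigenvalue $\mu_1$.

Write the corresponding spectral decomposition as $w=f(w)v+w^s$, where $\mathcal Lv=\mu_1v$ and $w^s\in\ker f$. Fix $\mu\in(1,\mu_1)$. Then $|w^s|=\sup_{n\ge0}\mu^{-n}\|\mathcal L^nw^s\|$ is an equivalent norm on $\ker f$, and $|\mathcal Lw^s|\le\mu|w^s|$.

Put $\mathcal K=\{w:f(w)>|w^s|\}$. On this cone $\|w\|\lesssim f(w)$. Statement (ii) follows for small $\delta$, because $f(\mathcal Lw)=\mu_1f(w)$ and $\mu_1>\mu$. For large $m_0$ we have $|f(w_{>m_0})|\le f(w)/2$ on $\mathcal K$, which completes (i). □

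**Lemma 2.5** *For every $\theta\in(2\alpha_*,1)$ there is an even positive definite function $k\in C_c^\infty(\mathbb R)$ with $k(0)=1$ such that $\phi(y)=e^y\big(k(y)+k'(y)/\theta\big)$ satisfies*
$$\phi(0)=1,\qquad\sup|\phi|<2,\qquad\phi'(0)<0,\qquad(\log\phi)''(0)<0.$$

*Proof* Put $p=\gamma/2$, $\bar p=p+1$, $m=\gamma+1$ and $s_0=\log u_*$. Define
$$k_0(s)=\begin{cases}me^{p|s|}-\gamma e^{\bar p|s|},&|s|\le s_0,\\ \gamma e^{-\bar p|s|},&|s|\ge s_0.\end{cases}$$
By (2.1), the line $m-\gamma u$ is tangent to the convex curve $\gamma u^{-m}$ at $u=u_*$. Hence $k_0$ is $C^1$ away from $0$, and $0<k_0(s)\le\gamma e^{-\bar p|s|}$. Also $k_0(0)=1$ and $k_0'(0+)=-p$. As distributions,
$$\bar p^2k_0-k_0''=\gamma\delta_0+m^2e^{p|s|}\mathbf 1_{\{|s|<s_0\}}.$$
We have $\sin t/t\ge-1/4$ and $\int_0^{s_0}(e^{ps_0}-e^{ps})\,ds\le\frac12ps_0^2e^{ps_0}$. So the Fourier transform of the right side is at least
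$$\gamma-2m^2s_0e^{ps_0}\big(\tfrac14+\tfrac12ps_0\big)\ge1.1-2(2.2)^2(0.25)(1.17)(0.325)>0.$$
Thus $k_0$ is positive definite.

On the intervals $(-\infty,-s_0)$, $(-s_0,0)$, $(0,s_0)$ and $(s_0,\infty)$, the function $e^{\bar ps}(pk_0+k_0')$ equals
$$\gamma me^{2\bar ps},\qquad\gamma,\qquad-\gamma me^{ms}(e^s-1),\qquad-\gamma,$$
respectively. It is continuous at $\pm s_0$, so its absolute value is at most $\gamma$. Put $k_1(y)=k_0(y/\bar p)$ and $\theta_*=p/\bar p=2\alpha_*$. Then
$$e^y|\theta k_1+k_1'|\le2\theta_*+\gamma(\theta-\theta_*)<2\theta.$$

For large $T$, the function $k_2(y)=k_1(y)\Gamma(y/T)$ still satisfies $\sup e^y|\theta k_2+k_2'|<2\theta$, since the extra term is $O(1/T)$. Let $k$ be the convolution of $k_2$ with $\Gamma(\cdot/\tau)$, normalized by $k(0)=1$. It is smooth, compactly supported and positive definite, and $\sup|\phi|<2$ for small $\tau$.

The distribution $k_2''$ is $-2\theta_*\delta_0$ plus a bounded function, so $k''(0)\to-\infty$ as $\tau\to0$. The last two claims follow from
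$$\phi'(0)=1+k''(0)/\theta,\qquad(\log\phi)''(0)=k''(0)-k''(0)^2/\theta^2.\qquad\square$$

## 3 Main result

**Theorem 3.1** *The worst-case exponents of remotest projections under (1.5) satisfy*
$$\alpha(2)=\tfrac12,\qquad\alpha_*<\alpha(K)<\tfrac12\quad(K\ge3),\qquad\lim_{K\to\infty}\alpha(K)=\alpha_*.$$

We deduce this at the end of the section from Theorems 3.3–3.5. We start with a gradient iteration for two equations $A_0x=0$ and $A_1x=0$:
$$x^{n+1}=x^n-\lambda_nA_{i(n)}^*A_{i(n)}x^n,\qquad\|A_{i(n)}x^n\|=\max_{i=0,1}\|A_ix^n\|. \tag{3.1}$$
Superscripts count iterations here, so that subscripts can denote coordinates.

In our example the coordinates are removed one at a time, on widely separated time scales. Removing one coordinate adds a multiple of $X^*e_j$ to the later ones. The weights of $X$ have a small sum of squares, so they do not affect the greedy choice. Their sum exceeds $1$, so the rescaled error grows.

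**Theorem 3.2** *There are injective operators $A_0,A_1$ on $\ell^2$ with $\|A_i\|\le\frac12$, a number $\vartheta\in(0,\frac12)$ and a nonempty set $\mathcal U\subset\operatorname{ran}A_0^*$ with the following property. For each $x^0\in\mathcal U$ there is $c_0>0$ such that every sequence (3.1), with arbitrary step sizes $\lambda_n\in(0,2]$, satisfies*
$$\|x^n\|\ge c_0\Big(1+\sum_{k<n}\lambda_k\Big)^{-\vartheta},\qquad n=0,1,2,\dots.$$

*Proof* Let $De_j=\rho^je_j$, $A_i=\beta G_iD$ and $\mathcal U=D\mathcal K$, where $\beta,\rho\in(0,\frac12)$. We first take $\beta$ small, in particular so that
$$\nu:=\beta^2\max_i\|G_i\|^2<(1-\omega)/4. \tag{3.2}$$
Then we take $\rho$ small. Implied constants below do not depend on $\rho$, $j$, $n$ or the step sizes. Since $G_0$ is invertible, $\mathcal U\subset\operatorname{ran}A_0^*$. The bound at time $n$ involves only earlier steps, so we may assume $\sum\lambda_n=\infty$.

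Write $x^n=Dg^n$, $y^n=Dx^n$ and $h_n=\beta^2\lambda_n$. For any $j$, let $z^n,\zeta^n$ be associated with $y^n$ as in Lemma 2.3(ii). Then
$$g^{n+1}=g^n-h_n\big(y^n_ja_j+\zeta^n\big). \tag{3.3}$$

*Step 1: an energy inequality.* We have $x^{n+1}_{<j}=x^n_{<j}-h_nD\zeta^n_{<j}$, and so
$$\|x^{n+1}_{<j}\|^2\le\|x^n_{<j}\|^2-2h_n\langle\zeta^n,z^n-y^n_{>j}\rangle+h_n^2\|\zeta^n\|^2.$$
For small $\beta$, Lemma 2.3(ii) and Young's inequality give constants $c_1\in(0,1)$ and $c_2$ such that, for all $j$ and $n$,
$$\|x^{n+1}_{<j}\|^2\le\|x^n_{<j}\|^2-c_1h_n\|z^n\|^2+c_2h_n\|y^n_{>j}\|^2. \tag{3.4}$$

*Step 2: one time scale.* Put $n_0=0$, and let $n_{j+1}$ be the first index with $\sum_{n_j\le n<n_{j+1}}h_n\ge\rho^{-2j-1}$. This sum is at most $2\rho^{-2j-1}$. Put $w^j=S^jg^{n_j}$. We prove by induction that
$$w^j\in\mathcal K,\qquad f(w^j)\ge\mu^jf(w^0),\qquad\|x^{n_j}_{<j}\|\le\rho^{j+1}\|w^j\|. \tag{3.5}$$
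This is clear for $j=0$. Assume it for $j$. Then $\|g^{n_j}\|\le2\|w^j\|$.

Let $M=\max_{n_j\le n\le n_{j+1}}\|g^n\|$. In this range $\|y^n_{>j}\|\le\rho^{2j+2}M$. Summing (3.4) over $n_j\le n<n_{j+1}$ gives $\sum h_n\|z^n\|^2\lesssim\rho^{2j+2}M^2$. By the Cauchy–Schwarz inequality,
$$\sum_{n_j\le n<n_{j+1}}h_n\|\zeta^n\|\lesssim\rho^{1/2}M. \tag{3.6}$$

The $j$th coordinate of (3.3) is $g_j^{n+1}=(1-h_n\rho^{2j})g_j^n-h_n\zeta^n_j$. Hence $g^n_j=\pi_ng_j^{n_j}+O(\rho^{1/2}M)$, where $0\le\pi_n\le1$ and $\pi_{n_{j+1}}\le e^{-1/\rho}$. By (3.3) and (3.6), $g^n-g^{n_j}$ is a multiple of $a_j$ up to an error $O(\rho^{1/2}M)$. Comparing $j$th coordinates, we get
$$g^n=g^{n_j}-(1-\pi_n)g_j^{n_j}a_j+O(\rho^{1/2}M),\qquad n_j\le n\le n_{j+1}.$$
For small $\rho$ this implies $M\lesssim\|w^j\|$. Taking $n=n_{j+1}$ and applying $S^{j+1}$, we obtain
$$w^{j+1}=\mathcal Lw^j+O(\rho^{1/2}\|w^j\|).$$
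For small $\rho$, Lemma 2.4 gives the first two parts of (3.5) for $j+1$, and also $\|w^j\|\lesssim\|w^{j+1}\|$.

For the third part, use (3.4) with $j+1$ in place of $j$. Its vector $z^n$ has norm at least $\|y^n_{\le j}\|\ge\rho^j\|x^n_{\le j}\|$. Thus
$$\|x^{n+1}_{\le j}\|^2\le(1-c_1h_n\rho^{2j})\|x^n_{\le j}\|^2+c_2h_n\rho^{4j+8}M^2.$$
Since $\|x_{\le j}^{n_j}\|^2\le2\rho^{2j}M^2$, iteration gives
$$\|x_{\le j}^{n_{j+1}}\|^2\lesssim\big(e^{-c_1/\rho}+\rho^8\big)\rho^{2j}M^2\lesssim\rho^{2j+8}\|w^{j+1}\|^2.$$
This completes the induction when $\rho$ is small.

*Step 3: the rate.* By (3.5) and Lemma 2.4(i),
$$\|x^{n_j}\|\ge\rho^{j+m_0}\|w^j_{\le m_0}\|\gtrsim\rho^{m_0}(\rho\mu)^j\|w^0\|.$$
Take $\rho<1/\mu$ and define $\vartheta\in(0,\frac12)$ by $\rho\mu=\rho^{2\vartheta}$. The norms $\|x^n\|$ are nonincreasing. For $n_j\le n<n_{j+1}$ we therefore have $\|x^n\|\ge\|x^{n_{j+1}}\|$, while $1+\sum_{k<n}\lambda_k\ge\rho^{-2j+1}$. The assertion follows. □

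**Theorem 3.3** *There are three closed subspaces $L_0,L_1,L_2$ of $\ell^2\oplus\ell^2$, a point $x_0\in L_0^\perp+L_1^\perp+L_2^\perp$ and numbers $\vartheta<\frac12$, $c_0>0$ such that:*

(i) *every sequence of remotest projections from $x_0$ satisfies $\|x_n\|\ge c_0(n+1)^{-\vartheta}$;*

(ii) *the cyclic projections $(P_2P_1P_0)^nx_0$ converge to $0$ geometrically.*

*Proof* Take $A_0,A_1$ from the preceding proof. For $i=0,1$ put
$$R_i=(I-A_iA_i^*)^{1/2},\qquad V_i(u,w)=A_iu-R_iw,\qquad L_i=\ker V_i,$$
and let $L_2=\ell^2\oplus\{0\}$. Since $V_iV_i^*=I$, we have $P_i=I-V_i^*V_i$ and $\operatorname{dist}(x,L_i)=\|V_ix\|$. The three subspaces meet only in $0$. If $u=A_0^*v$, then
$$(u,0)=V_0^*v+(0,R_0v)\in L_0^\perp+L_2^\perp.$$

(i) From $(u,0)\ne0$, a remotest subspace is an $L_i$ that maximizes $\|A_iu\|$. The next point is
$$P_i(u,0)=(u-A_i^*A_iu,\ R_iA_iu).$$
Since $\|I-R_i\|\le\nu$, its distance to $L_2$ is at least $(1-\nu)\|A_iu\|$. For $k=1-i$, the operator $V_kV_i^*=A_kA_i^*+R_kR_i$ is within $3\nu$ of $I$. By Lemma 2.3(i), the distance to $L_k$ is
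$$\|A_ku-V_kV_i^*A_iu\|\le(\omega+3\nu)\|A_iu\|.$$
By (3.2), the unique remotest subspace is now $L_2$. So two remotest projections perform one step of (3.1) with $\lambda_n=1$. Theorem 3.2 gives (i) for every $x_0\in\mathcal U\oplus\{0\}$.

(ii) On $L_2$, identified with $\ell^2$, a direct calculation gives
$$I-P_2P_1P_0=DWD,\qquad W=\beta^2\big(G_0^*G_0+G_1^*G_1-G_1^*V_1V_0^*G_0\big).$$
Since $\|V_1V_0^*\|\le1$, we have $\langle Wy,y\rangle\ge\frac12\beta^2\|G_0y\|^2$. The cone $\mathcal K$ is open. By Lemma 2.2, some $u\in\mathcal U$ lies in a finite-dimensional subspace invariant under $P_2P_1P_0$. This product strictly decreases the norm of every nonzero vector, so its norm on that subspace is less than $1$. Take $x_0=(u,0)$. □

We next show that the whole loss of matching pursuit is approached with finitely many subspaces. One component of the iterate will follow a prescribed polygon. The other component changes sign at each step. This doubles the distance to the active constraint, so the other constraints can be violated almost twice as much without being selected.

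**Theorem 3.4** *For every $\alpha>\alpha_*$ there are finitely many closed subspaces of a separable real Hilbert space and a point $x_0$ satisfying (1.5) such that the remotest subspace is unique at every step and $\|x_n\|\ge c_0(n+1)^{-\alpha}$ for some $c_0>0$.*

*Proof* We may assume $\alpha<1/2$. Put $\theta=2\alpha$, take $k,\phi$ from Lemma 2.5, and put $a=-\phi'(0)>0$. We choose a small $h>0$ and then a small $\beta>0$. All terms $o(1)$ refer to $h\to0$ and are uniform in the indices.

*Step 1: the polygon.* Since $k$ is positive definite, a separable Hilbert space $E$ contains vectors $U_0,U_1,\dots$ with
$$\langle U_i,U_j\rangle=e^{-\theta(i+j)h}k((j-i)h).$$
Put $b_j=e^{-(1-\theta)jh}(U_j-U_{j+1})/(\theta h)$, so that $\|b_j\|=e^{-jh}\|b_0\|$. From $(e^{\theta y}k)'=\theta e^{-(1-\theta)y}\phi$ we get
$$\langle U_j,b_i\rangle=e^{-(1+\theta)jh}\phi_h((j-i)h),\qquad\phi_h(y)=\frac1h\int_0^he^{(1-\theta)s}\phi(y-s)\,ds.$$
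Here $\phi_h\to\phi$ in $C^2$.

Let $u$ lie on the segment $[U_j,U_{j+1}]$. Then $\langle u,b_j\rangle>0$. The ratio $r_l(u)=\langle u,b_{j+l}\rangle/\langle u,b_j\rangle$ moves monotonically along the segment from $\phi_h(-lh)/\phi_h(0)$ to $\phi_h(h-lh)/\phi_h(h)$. Consequently, for some $\eta>0$ independent of $h$,
$$|r_l(u)|\le2-\eta\ \text{ for all }l,\qquad r_l(u)=1+(a+o(1))lh\ \text{ for }|l|\le h^{-2/3}. \tag{3.7}$$
Also, $r_1$ is strictly increasing along the segment, because $\log\phi_h$ is strictly concave near $0$.

*Step 2: two subspaces for each edge.* We will choose $\sigma_j\in[1,1+h^2]$ and $0=t_0<t_1<\cdots$ with $t_{j+1}-t_j\le\frac12$. Put
$$v_j=\beta\sigma_jb_j,\qquad\nu_j=\|v_j\|^2,\qquad z_j=\psi(\cdot-t_j),\qquad I_j=[t_j-1,t_j+1].$$
Take $\beta$ so small that all $\nu_j\le h^2$. Write $m_j=m_j(u)=\langle u,v_j\rangle$, and define subspaces of $E\oplus L^2(\mathbb R)$ by
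$$M_j^\pm=\{(u,w):w\mathbf 1_{I_j}=\pm m_j(u)z_j\}.$$
The complement of $M_j^\pm$ is the orthogonal sum of the line through $(v_j,\mp z_j)$ and the space $L^2(I_j)\ominus\mathbb Rz_j$.

Call $(u,\pm m_jz_j)$, with $u\in[U_j,U_{j+1}]$, a *$j$-state*. It lies in $M_j^\pm$. Put $R=m_{j+1}/m_j$ and $\Gamma_j=\Gamma(t_{j+1}-t_j)$. The squared distances from this state to $M_j^\mp$ and to $M_{j+1}^\mp$, divided by $m_j^2$, are respectively
$$\frac4{1+\nu_j}\qquad\text{and}\qquad\frac{(R+\Gamma_j)^2}{1+\nu_{j+1}}+1-\Gamma_j^2. \tag{3.8}$$
If $\Gamma_j>0$, then $M_{j+1}^\pm$ is strictly nearer than $M_{j+1}^\mp$.

Projection onto $M_j^\mp$ moves $u$ in the direction $U_{j+1}-U_j$ and multiplies $m_j$ by
$$\omega_j=\frac{1-\nu_j}{1+\nu_j}.$$
The new second component is $\mp m_jz_j$, with the new value of $m_j$.

Projection onto $M_{j+1}^\mp$ moves $u$ in the direction $U_{j+2}-U_{j+1}$ and multiplies $m_{j+1}$ by
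$$\frac{1-\nu_{j+1}\Gamma_j/R}{1+\nu_{j+1}}\in[\omega_{j+1},1),$$
where we used $R>1$, which follows from (3.7). Since $z_j$ is supported in $I_{j+1}$, the new second component is $\mp m_{j+1}z_{j+1}$, again with the new value.

*Step 3: choice of the parameters.* Start at $x_0=(U_0,m_0(U_0)z_0)$. Stage $j$ will consist of $N_j$ projections onto $M_j^\pm$, with the sign alternating at every step, and will end exactly at $u=U_{j+1}$.

The number $\Omega=\log\big(\langle U_j,b_j\rangle/\langle U_{j+1},b_j\rangle\big)$ is positive and independent of $j$. Put
$$\Omega_j(\sigma)=2\operatorname{artanh}(\beta^2\sigma^2\|b_j\|^2),\qquad N_j=\lfloor\Omega/\Omega_j(1)\rfloor.$$
During stage $j$, $\log m_j$ decreases by an amount between $(N_j-1)\Omega_j(\sigma_j)$ and $N_j\Omega_j(\sigma_j)$. For $\sigma_j=1$ this amount is at most $\Omega$. For $\sigma_j=1+h^2$ it is at least
$$(1+h^2)^2\big(\Omega-2\Omega_j(1)\big)\ge\Omega,$$
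provided $\beta$ is small. We also take $\beta$ small enough that $N_j\ge2$. The intermediate value theorem now gives $\sigma_0$ such that stage $0$ ends at $U_1$.

Suppose stage $j$ has been fixed. Let $r^*$ be the mean of the values of $r_1$ at its last two states. For a trial value $\sigma_{j+1}\in[1,1+h^2]$, determine $\Gamma_j$ by requiring the two expressions in (3.8) to be equal at
$$R=r^*\sigma_{j+1}/\sigma_j=1+(a+o(1))h.$$
The second expression increases strictly with $\Gamma_j\in[0,1]$, and the equation has the form $R^2+2R\Gamma_j+1=4+O(h^2)$. So it has a unique solution, which is continuous in $\sigma_{j+1}$ and equals $1-(2a+o(1))h$. We realize this value by
$$t_{j+1}-t_j=(1+o(1))\sqrt{2ah/\varpi}. \tag{3.9}$$
The intermediate value theorem, applied as above, gives $\sigma_{j+1}$ such that stage $j+1$ ends at $U_{j+2}$.

Since $r_1$ is strictly increasing, $M_j^\mp$ is strictly farther than $M_{j+1}^\mp$ at every $j$-state visited except the last. At the last one, $M_{j+1}^\mp$ is strictly farther.

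*Step 4: the other subspaces are nearer.* Consider a $j$-state, let $i=j+l$ with $l\notin\{0,1\}$, and let $\Delta$ be the distance to either of $M_i^\pm$. We show that $\Delta<2m_j/\sqrt{1+\nu_j}$, estimating $\Delta$ by changing only the second component. Note that $m_i/m_j=(1+O(h^2))r_l(u)$.

If $|l|>h^{-2/3}$, then $z_j$ vanishes on $I_i$ by (3.9). Hence $\Delta\le|m_i|\le(2-\eta/2)m_j$.

If $-h^{-2/3}\le l\le-1$, then $\Delta\le m_i+m_j\le(2-ah/2)m_j$ by (3.7).

Let $2\le l\le h^{-2/3}$. There is $c_3>0$ with $1-\Gamma(t)\ge\min\{0.9\varpi t^2,c_3\}$ for all $t$. By (3.9),
$$1-\Gamma(t_i-t_j)\ge\min\{\tfrac32al^2h,\ c_3\}\ge3alh.$$
With $R'=m_i/m_j=1+(a+o(1))lh$, it follows that
$$\frac{\Delta^2}{m_j^2}\le\|z_j+R'z_i\|^2=(1+R')^2-2R'\big(1-\Gamma(t_i-t_j)\big)\le4-ah.$$

Since $\nu_j\le h^2$, the required inequality holds in all three cases. Thus the sequence of Step 3 is the unique sequence of remotest projections for the family $\{M_j^\pm\}$.

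*Step 5: finitely many subspaces.* The function $k$ has compact support. Together with (3.9), this gives $N$ such that $|i-j|\ge N$ implies $\{U_i,U_{i+1}\}\perp\{U_j,U_{j+1}\}$ and $I_i\cap I_j=\emptyset$. Put
$$L_s^\pm=\bigcap_{i\equiv s\ (\mathrm{mod}\ 2N)}M_i^\pm,\qquad s=0,\dots,2N-1.$$
The complements of the subspaces in each intersection are mutually orthogonal. A $j$-state belongs to $M_i^\pm$ whenever $|i-j|\ge N$, and each residue class contains at most one other index $i$. The projection of the state onto $L_s^\pm$ is therefore its projection onto that $M_i^\pm$, or the state itself if there is no such index. So these $4N$ subspaces generate the same sequence.

To ensure (1.5), adjoin a new orthogonal unit vector $e$ to the space and to each $L_s^\pm$. Add the two hyperplanes orthogonal to $\tau x_0\pm e$, where $\tau>0$. Then $x_0$ lies in the sum of their complements. Their distances from $x_n$ are at most $\tau|\langle x_n,x_0\rangle|$, which vanishes for all large $n$. For small $\tau$ they are never remotest.

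Finally, a $j$-state has norm $\gtrsim e^{-\theta jh}$, because $\langle U_j,U_{j+1}\rangle>0$. For $j\ge1$ it is preceded by at least $N_{j-1}\gtrsim e^{2jh}$ steps. Hence $\|x_n\|\gtrsim(n+1)^{-\theta/2}$. □

It remains to show that no finite $K$ reaches $\alpha_*$. We estimate $\langle x_m,x_n\rangle$ in two ways, in the spirit of [9, 10]. Without the term $\chi$ below, the argument returns Sil'nichenko's exponent. The gain comes from the fact that the same subspace must be used again.

**Theorem 3.5** *For every $K$ there are $\alpha>\alpha_*$ and $M<\infty$, depending only on $K$, such that (1.4) and (1.5) imply*
$$\|x_n\|\le M|x_0|_1(n+1)^{-\alpha}.$$

*Proof* Normalize $|x_0|_1=1$. Put
$$J_n=\|x_n-x_{n+1}\|\le1,\qquad\varphi_n=\frac{x_n-x_{n+1}}{J_n}\in L_{i(n)}^\perp,\qquad t_n=1+\sum_{k<n}J_k.$$
If $J_n=0$, then $x_n=0$, and only the earlier vectors $\varphi_k$ are needed.

We have $|\langle x_n,\varphi_k\rangle|\le J_n$ and $|\langle x_n,x_0\rangle|\le J_n$. If $i(k)=i(n)$, then $\langle x_n,\varphi_k\rangle=J_n\langle\varphi_n,\varphi_k\rangle$. Put $\chi_{kn}=1+\langle\varphi_k,\varphi_n\rangle\ge0$ in that case, and $\chi_{kn}=0$ otherwise. For $m\le n$, expand $x_n=x_m-\sum_{m\le k<n}J_k\varphi_k$ and $x_m=x_0-\sum_{k<m}J_k\varphi_k$. This gives
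$$\|x_m\|^2-(t_n-t_m)J_m\le\langle x_m,x_n\rangle\le J_n\Big(t_m-\sum_{k<m}J_k\chi_{kn}\Big). \tag{3.10}$$
In particular, $\|x_n\|^2\le t_nJ_n$.

Define step functions $J(t)=J_n$ and $\chi(\sigma,t)=\chi_{kn}$ for $t\in[t_n,t_{n+1})$ and $\sigma\in[t_k,t_{k+1})$. Let $E(t)$ interpolate the values $E(t_n)=\|x_n\|^2$ linearly. Then $E'=-J$ and $E(t)\le tJ(t)$. If $t_\infty=\lim t_n$ is finite, then $x_n\to0$, and we extend these functions by zero beyond $t_\infty$. Put
$$\Delta(t)=J(t)\int_{1\le\sigma\le t/4}\chi(\sigma,t)\,d\sigma.$$

Write $u=u_*$. Apply (3.10) with $s\in[t_m,t_{m+1})$ and $us\in[t_n,t_{n+1})$, letting $n\to\infty$ if $us\ge t_\infty$. Since $t_m\ge\max\{s-1,s/2\}$ and $u<2$, we obtain
$$E(s)+\Delta(us)\le\big((u-1)s+1\big)J(s)+sJ(us),\qquad s\ge1. \tag{3.11}$$

Let $\Lambda=2\cdot8^{2K}$. We claim that
$$\int_{s/\Lambda}^s\Delta(t)\,dt\ge\Lambda^{-2}sE(s),\qquad s\ge\Lambda. \tag{3.12}$$
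We may assume $s<t_\infty$. Put $R=s/\Lambda$, and choose one point $\sigma_l$ in each interval $[8^lR,2\cdot8^lR]$, $l=0,\dots,2K$. Three of these $2K+1$ points correspond to the same subspace. The pairwise inner products of three unit vectors sum to at least $-3/2$. Hence $\sum_{l<l'}\chi(\sigma_l,\sigma_{l'})\ge3/2$. Averaging over the choices gives
$$\iint_{R\le\sigma\le t/4,\ t\le s}\chi(\sigma,t)\,d\sigma\,dt\ge R^2.$$
Since $J(t)\ge E(s)/s$ for $t\le s$, (3.12) follows.

Let $b\in(\gamma,u)$ and $T\ge\Lambda$. Multiply (3.12) by $s^{b-2}$ and integrate over $[\Lambda,T]$. Fubini's theorem gives
$$\int_1^Tt^{b-1}\Delta(t)\,dt\ge\Lambda^{-3}\int_\Lambda^Ts^{b-1}E(s)\,ds.$$
Now $\Delta=0$ on $[1,4]$ and $u^b<2$. With $\delta=\frac12\Lambda^{-3}$, we therefore have
$$\int_1^Ts^{b-1}\Delta(us)\,ds\ge\delta\int_1^Ts^{b-1}E(s)\,ds-O(1).$$
Put $F(T)=\int_1^Ts^bJ(s)\,ds$. Then
$$b\int_1^Ts^{b-1}E\,ds=F(T)+T^bE(T)-E(1),\qquad\int_1^Ts^bJ(us)\,ds\le u^{-b-1}F(T)+u^{-1}T^bE(T).$$
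Multiplying (3.11) by $s^{b-1}$ and integrating, we arrive at
$$\Big(\frac{1+\delta}b+1-u-u^{-b-1}\Big)F(T)+\Big(\frac1b-\frac1u\Big)T^bE(T)\le\int_1^Ts^{b-1}J\,ds+O(1).$$
By (2.1), the first coefficient is positive if $b$ is close enough to $\gamma$. For any $\varepsilon>0$, the integral on the right is at most $\varepsilon F(T)+\varepsilon^{1-b}$, because $\int J\le1$. So it can be absorbed, and $E(T)\lesssim T^{-b}$ with a constant depending only on $K$.

Thus $J_n\ge\|x_n\|^2/t_n\gtrsim\|x_n\|^{2+2/b}$. Since $\|x_{n+1}\|^2=\|x_n\|^2-J_n^2$, the quantity $\|x_n\|^{-2-4/b}$ increases by at least a positive constant at each step until $x_n=0$. The theorem follows with $\alpha=b/(2b+4)>\alpha_*$. □

*Proof of Theorem 3.1* For $K=2$ the remotest projections alternate, so Lemma 2.1 gives $\alpha(2)=1/2$. Adding the subspace $H$ to a family shows that $\alpha(K)$ is nonincreasing. Theorem 3.3 gives $\alpha(3)<1/2$, Theorem 3.5 gives $\alpha(K)>\alpha_*$, and Theorem 3.4 gives $\inf_K\alpha(K)\le\alpha_*$. □

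**Remark 3.6** The lower bounds also rule out dimension-free estimates in Euclidean spaces. Fix $n$ and a decomposition $x_0=\sum_iv_i$ with $v_i\in L_i^\perp$. Replace $L_i^\perp$ by the span of $v_i$ and of those among the first $n$ displacements that were made by $P_i$. The selected projections are unchanged, and the other distances do not increase. So the first $n$ steps are reproduced in dimension at most $n+K$.

## 4 Applications

Let $A_0,A_1$ and $\vartheta<1/2$ be as in the proof of Theorem 3.2. Consider the SFP (1.1) with
$$H=C=\ell^2,\qquad H'=\ell^2\oplus\ell^2,\qquad Ax=(A_0x,A_1x),\qquad q(y_0,y_1)=\max\{\|y_0\|,\|y_1\|\}.$$
Here $\|A\|\le1$ and $Q=\{q\le0\}=\{0\}$, so the unique solution is $0$. In (1.3), let $C_n=H$ and let $\eta_n$ be the gradient of a largest term of $q$.

**Corollary 4.1** *For this problem there are $x_0\in\operatorname{ran}A^*$ and $c_0,c_1>0$ such that, for all step sizes $\lambda_n\in(0,2]$:*

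(i) *the CQ algorithm satisfies $\|x_n\|\le\|x_0\|\exp\big(-c_1\sum_{k<n}\lambda_k\big)$;*

(ii) *the relaxed CQ algorithm satisfies $\|x_n\|\ge c_0\big(1+\sum_{k<n}\lambda_k\big)^{-\vartheta}$.*

*Proof* We have $Q_n=\{y:\langle\eta_n,y\rangle\le0\}$, so $(I-P_{Q_n})Ax_n=q(Ax_n)\eta_n$. The relaxed CQ algorithm is therefore (3.1), and (ii) holds for every $x_0\in\mathcal U$.

The CQ algorithm is $x_{n+1}=(I-\lambda_nA^*A)x_n$, where $A^*A=\beta^2D(G_0^*G_0+G_1^*G_1)D$ is positive, injective and of norm at most $\frac12$. By Lemma 2.2, we can choose $x_0\in\mathcal U$ to be a finite sum of its eigenvectors. This gives (i). □

Part (ii) covers the step size of [1, Corollary 4.2] when the viscosity term is removed, since the effective step then lies in $(0,1)$. It does not conflict with the convergence statements of [1], which keep that term.

**Corollary 4.2** *There is a smooth convex quadratic function $F(v_0,v_1)$ on $\ell^2\oplus\ell^2$, which attains its minimum and has $1$-Lipschitz gradient, with the following property. Start at $0$, and at each iteration take a gradient step of size $\lambda_n\in(0,2]$ in a block whose partial gradient has the larger norm. Then*
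$$F(v^n)-\min F\gtrsim(n+1)^{-2\vartheta},\qquad\text{where }2\vartheta<1.$$

*Proof* Take $x^0\in\mathcal U$ and $F(v)=\frac12\|x^0-A_0^*v_0-A_1^*v_1\|^2$. Its minimum is $0$ and is attained. The residuals $x^0-A_0^*v_0^n-A_1^*v_1^n$ satisfy (3.1), so Theorem 3.2 applies. □

Thus, even with two blocks, the Gauss–Southwell rule has no $O(1/n)$ guarantee in terms of the Lipschitz constant and the initial distance to a minimizer alone.

For remotest projections, a viscosity term with a constant mapping removes the loss. The argument is that of the relaxed greedy algorithm of Jones [16] and Barron [17], and we include it for comparison.

**Proposition 4.3** *Assume (1.5), choose $i(n)$ by the remotest rule at $x_n$, and set*
$$x_{n+1}=\beta_nx_0+(1-\beta_n)P_{i(n)}x_n,\qquad\beta_n=\frac1{n+2}.$$
*Then $\|x_n\|\le|x_0|_1\sqrt{5/(n+1)}$, for every $K$.*

*Proof* Let $|x_0|_1=1$ and $J=\operatorname{dist}(x_n,L_{i(n)})$. Then $\langle x_0,P_{i(n)}x_n\rangle\le2J$, and so
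$$\|x_{n+1}\|^2\le(1-\beta_n)^2(\|x_n\|^2-J^2)+4\beta_n(1-\beta_n)J+\beta_n^2\le(1-\beta_n)^2\|x_n\|^2+5\beta_n^2.$$
Multiply by $(n+2)^2$ and sum. □

## 5 Numerical results

No proof above relies on a computer experiment. We record the enclosure of the constant $\gamma$. The left side of the equation for $\gamma$ in (1.6), minus its right side, is about $-0.0014$ at $1.150$ and about $0.0004$ at $1.153$. Hence
$$1.150<\gamma<1.153,\qquad1.275<u_*<1.276,\qquad0.1825<\alpha_*<0.1829.$$
Table 1 collects the exponents. The gap $\frac12-\vartheta$ supplied by Theorem 3.2 is small, and we have not optimized it.

**Table 1** Worst-case exponents of the norm error under (1.5) or its dictionary analogue

| Method | Constraints | Exponent | Source |
|---|---|---|---|
| Cyclic projections | $K\ge2$ subspaces | $1/2$ | [13] |
| Remotest projections | $K=2$ | $1/2$ | Lemma 2.1 |
| Remotest projections | $3\le K<\infty$ | strictly between $\alpha_*$ and $1/2$ | Theorem 3.1 |
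| Remotest projections | $K\to\infty$ | tends to $\alpha_*$ | Theorem 3.1 |
| Matching pursuit | arbitrary dictionary | $\alpha_*$ | [10, 12] |
| Remotest projections with viscosity | any $K$ | at least $1/2$ | Proposition 4.3 |

## 6 Conclusion

Merging finitely many constraints into their maximum can change the convergence exponent of a projection method. Under the multiplier condition (1.5), remotest projections have a strictly worse worst-case exponent than cyclic projections as soon as there are three subspaces. For each finite number of subspaces the exponent exceeds that of matching pursuit, and it tends to that value as the number grows. The halfspace relaxation of the CQ algorithm can suffer a loss of the same kind with two inequalities. The exact value of $\alpha(3)$ remains open.
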